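\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\conv}{conv}

\title{Lower Bounds for Dynamic Programs Solving the Discrete Subproblems of Integer Optimal Control with Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the trust-region subproblems of one-dimensional integer optimal control with total variation regularization. For $N$ grid cells, radius $\Delta$, and $m$ control values, Severitt and Manns solve them as shortest path problems on a graph with $O(N\Delta m^2)$ edges. We ask how small any such graph, or more generally any dynamic program built from minima and sums, can be if it is fixed before the gradient is known.

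One factor $m$ is easily removed. We prove, without complexity assumptions, that the remaining product $N\Delta m$ is essentially optimal. On uniform grids, for $m\ge4$ and $C_0m^6\le\Delta\le Nm$ with an absolute constant $C_0$, a suitable set of $m$ control values forces size $\Omega(N\Delta m/\log^6m)$ on every dynamic program that generates only feasible steps. For dynamic programs that merely compute the optimal value, we obtain $\Omega(N\Delta m)$ for suitable control values and nonuniform grids with $m\ge 6$, $N\ge C_0m^{19}$, and $\Delta=\Theta(N^2m^2)$.

The hard control values are not equidistant. For the values $0,\ldots,m-1$, a uniform grid, and the zero iterate, size $O(N\Delta\log m)$ suffices. The $A^*$ algorithm with the Lagrangian heuristic can nevertheless expand $\Omega(N\Delta m)$ nodes in this case.
\end{abstract}

\section{Introduction}

The trust-region algorithm of \citet{LM} treats optimal control problems with integer-valued controls and a total variation penalty by solving one integer program (IP) in every inner iteration. For one-dimensional domains, \citet{SM} show that this IP is NP-hard. They reformulate it as a shortest path problem on an acyclic graph with $O(N\Delta m^2)$ edges, where $N$ is the number of cells, $\Delta$ the radius, and $m$ the number of control values. They search the graph by topological sorting or by an $A^*$ algorithm with a Lagrangian heuristic. \citet{MW} solve the subproblem by a Bellman recursion. Two-dimensional grids and general graphs are considered in \citet{MS} and \citet{YLB}.

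It is natural to ask whether a much smaller graph or a better recursion exists. Conditional lower bounds are known for related problems: for Knapsack under the $(\min,+)$-convolution hypothesis, see \citet{CMWW}, and for constrained shortest paths in general graphs under the strong exponential time hypothesis, see \citet{ABHS}. The first hypothesis has been refuted by \citet{AV}, and refutations of the second have been announced, see the account in \citet{MIT}. Moreover, neither bound addresses the number of control values.

Unconditional bounds are available for dynamic programs whose structure does not depend on the objective, see e.g.\ \citet{JS}, \citet{Jukna}, \citet{KN}, and, for path formulations, \citet{FP}. We are not aware of such a bound for the trust-region subproblem. The difficulty in obtaining the factor $m$ is that the objective has only one coefficient per cell, so it cannot reward or forbid individual control values.

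\paragraph{Contribution}
We consider dynamic programs that may depend on all data except the gradient. We call a program \emph{sound} if every solution it can generate is a feasible step whose cost it does not underestimate. The graph of \citet{SM} is sound, and a standard modification reduces its size to $O(N\Delta m)$. We prove two lower bounds, in which $C_0$ is an absolute constant.
\begin{itemize}
\item For $m\ge4$ there are $m$ control values of magnitude $O(m\log m)$ for which sound programs need size $\Omega(N\Delta m/\log^6m)$. This holds on uniform grids, at the zero iterate, whenever $C_0m^6\le\Delta\le Nm$ (Theorem~\ref{thm:uniform}). For large $N$, this range includes the radius $N/8$ used by \citet{SM}.
\item For $m\ge6$ and $N\ge C_0m^{19}$ there are control values, an iterate, a nonuniform grid, and a radius $\Delta=\Theta(N^2m^2)$ for which all programs, sound or not, need size $\Omega(N\Delta m)$ (Theorem~\ref{thm:value}).
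\end{itemize}
Thus the general bound $O(N\Delta m^2)$ can be improved by the factor $m$ and no further in this model. The theorems do not restrict algorithms that branch on the gradient. For the $A^*$ algorithm of \citet{SM}, which does so, we give a separate example.

Our counting argument adapts the method of Sidon sets and thin sets of \citet{Schnorr} and \citet{GS}, see also \citet{Jukna}. It cannot be applied to the feasible set itself, which contains very large sumsets. The main work is to construct large families of optimal steps to which it does apply.

\paragraph{Structure of the Remainder}
The model, the upper bounds, and the counting argument are given in \S\ref{sec:model}. The two lower bounds are proven in \S\ref{sec:uniform} and \S\ref{sec:value}. The example for $A^*$ follows in \S\ref{sec:astar}, and \S\ref{sec:conclusion} lists what remains open.

\paragraph{Notation}
We write $[n]=\{1,\ldots,n\}$, $A+B=\{a+b\mid a\in A,\ b\in B\}$, and $\TV(y)=\sum_{i=1}^{N-1}|y_{i+1}-y_i|$ for $y\in\R^N$. The differences $y_{i+1}-y_i$ are the \emph{jumps} of $y$. Logarithms are binary, and all implied constants are absolute.

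\section{The Subproblem and Its Dynamic Programs}\label{sec:model}

\subsection{IP Formulation}
A \emph{setting} consists of $N,\Delta\in\N$, a set $\Xi=\{\xi_1<\ldots<\xi_m\}\subset\Z$ with $m\ge2$, an iterate $x\in\Xi^N$, cell lengths $\gamma\in\N^N$, and a penalty $\alpha>0$. The grid is \emph{uniform} if $\gamma\equiv1$. For a gradient $c\in\R^N$, the subproblem is
\begin{equation}\label{eq:ip}
\min_d\ C(d):=c^Td+\alpha\TV(x+d)\quad\text{s.t.}\quad x+d\in\Xi^N,\quad \sum_{i=1}^N\gamma_i|d_i|\le\Delta.
\tag{TR-IP}
\end{equation}
We call $d$ a \emph{step} and $\sum_i\gamma_i|d_i|$ its \emph{consumption}. We define
\[
\hat d:=(d,\alpha\TV(x+d)),\qquad
\F:=\{(d,\tau)\mid d\text{ is feasible},\ \tau\ge\alpha\TV(x+d)\}.
\]
For $p_0,\ldots,p_N\in\{-1,0,1\}$ with $p_0=p_N=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{i=1}^N(p_i-p_{i-1})d_i+\TV(d)=\sum_{i=1}^{N-1}\big(|d_{i+1}-d_i|-p_i(d_{i+1}-d_i)\big)\ge0.
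\end{equation}
The sum vanishes if and only if every nonzero jump $d_{i+1}-d_i$ has the sign $p_i$.

\subsection{Dynamic Programs}
We use the hypergraph description of dynamic programming from \citet{MRC}.

\begin{definition}
A \emph{dynamic program} consists of a finite ordered set of \emph{states}, the last of which is the \emph{root}, and a finite set of \emph{rules}. A rule has a \emph{head} state, a \emph{tail} of at most two earlier states (possibly equal), and a \emph{label} in $\R^N\times\R$. The \emph{size} of the program is its number of rules.

A \emph{derivation} from a state $s$ is a tree formed by a rule with head $s$ and one derivation from each entry of its tail. Its label is the sum of the labels of its rules, counted with multiplicity. Labels of derivations from the root are \emph{root labels}. The \emph{weight} of a label $(\delta,\tau)$ is $c^T\delta+\tau$.

The program \emph{solves} a setting if, for every $c\in\R^N$, the least weight of a root label is the optimal value of \eqref{eq:ip}. It is \emph{sound} if all root labels lie in $\F$.
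\end{definition}

\begin{remark}
An acyclic graph whose edge weights are affine in $c$ is a dynamic program. The source is the root, each edge is a rule with one tail state, and the sink has a rule with empty tail. Soundness says that each path encodes a feasible step and weighs at least the cost of that step. Rules with two tail states also permit divide-and-conquer recursions. A $(\min,+)$ circuit with affine inputs is a dynamic program with at most two rules per input or gate.
\end{remark}

\subsection{Upper Bounds}
The first construction is the distance transform of \citet{FH}, written as a graph.

\begin{proposition}\label{prp:upper}
Every setting is solved by a sound acyclic graph with $O(N\Delta m)$ edges.
\end{proposition}
\begin{proof}
We use nodes $(i,\ell,r,\sigma)$ with $i\in[N]$, $\ell\in[m]$, $0\le r\le\Delta$, and $\sigma\in\{\uparrow,\downarrow\}$. The edges $(i,\ell,r,\uparrow)\to(i,\ell+1,r,\uparrow)$ and $(i,\ell+1,r,\downarrow)\to(i,\ell,r,\downarrow)$ have weight $\alpha(\xi_{\ell+1}-\xi_\ell)$. If $r':=r-\gamma_i|\xi_\ell-x_i|\ge0$, then edges of weight $c_i(\xi_\ell-x_i)$ lead from $(i,\ell,r,\sigma)$ to both nodes $(i+1,\ell,r',\cdot)$, or to the sink if $i=N$. The source is joined to all nodes $(1,\ell,\Delta,\uparrow)$ with weight zero.

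Every path selects a feasible step $d$ and weighs at least $C(d)$. Conversely, every feasible step $d$ has a path of weight exactly $C(d)$.
\end{proof}

The second construction shows that the remaining factor $m$ is not always needed. It uses halving with a narrow range of right-hand sides, as in \citet{JR}.

\begin{proposition}\label{prp:equi}
Let $\Xi=\{0,\ldots,m-1\}$, $x\equiv0$, and $\gamma\equiv1$. Then the setting is solved by a sound dynamic program of size $O(N\Delta\log m)$.
\end{proposition}
\begin{proof}
A sum of $m-1$ binary vectors with at most $\Delta$ ones in total is feasible, and its total variation is at most the sum of theirs. Every feasible step is such a sum with equality, namely the sum of the indicators of its superlevel sets. It therefore suffices to generate these sums.

Let $D=\min\{N,\Delta\}$. The state $(r,t)$ generates sums of $r$ binary vectors with at most $t$ ones in total, and $(m-1,\Delta)$ is the root. All states $(1,t)$ are served by one graph from Proposition~\ref{prp:upper} for $\{0,1\}$ and radius $D$, entered with capacity $\min\{t,D\}$.

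For $r\ge2$, we sort the $r$ vectors by decreasing number of ones and deal them alternately to two groups. The two totals differ by at most $D$. Hence it suffices to have the rules with tail $(\lceil r/2\rceil,t_1)$, $(\lfloor r/2\rfloor,t-t_1)$, where $0\le t_1\le t$ and $|t_1-t/2|\le D/2$. At depth $j$, the entry $r$ takes at most two values and $|t-2^{-j}\Delta|\le D$. The total size is $O(ND+D^2\log m)$.
\end{proof}

\subsection{A Counting Argument}

\begin{definition}
Let $S\subset X\subset\R^{N+1}$ and $R,K\in\N$. The set $S$ is \emph{$(R,K)$-rigid in $X$} if there are no distinct vectors $q_1,\ldots,q_{R+1}$ and sets $\Phi_1,\ldots,\Phi_{R+1}\subset S$ such that
\begin{equation}\label{eq:rigid}
|\Phi_i|>K\quad\text{and}\quad \Phi_i+q_l-q_i\subset X\quad\text{for all } i,l\in[R+1].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:count}
Let $S$ be $(R,K)$-rigid in $X$. If the root labels of a dynamic program include $S$ and lie in $X$, then its size is at least $|S|/(R^2K)$.
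\end{lemma}
\begin{proof}
We fix one derivation for each member of $S$. A vector $q$ is \emph{heavy} at a state $s$ if more than $K$ of these derivations contain a subderivation from $s$ with label $q$. Replacing such a subderivation by another one from $s$, with label $q'$, changes the root label by $q'-q$. By rigidity, each state thus has at most $R$ heavy vectors.

No vector is heavy at the root. Hence the derivation of each $v\in S$ has a minimal subderivation whose label is not heavy at its state. We charge $v$ to the top rule of this subderivation. The label of the subderivation is the label of that rule plus one heavy vector for each tail entry, which leaves at most $R^2$ possibilities per rule. Each of them accounts for at most $K$ members of $S$ because it is not heavy.
\end{proof}

\section{Lower Bound on Uniform Grids}\label{sec:uniform}
We choose the control values in \S\ref{sec:values}, construct many uniquely optimal steps in \S\ref{sec:family}, and prove that they form a rigid set in \S\ref{sec:rigid}.

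\subsection{Choice of the Control Values}\label{sec:values}
Let $m\ge4$. By the prime number theorem there is an integer $M=O(m\log m)$ with $M\ge100m$ such that $(M,2M)$ contains at least $2m$ primes. We set $k:=\lceil4\log(2M)\rceil+2$. Random sets are known to avoid large sumsets, see e.g.\ \citet{GrS}. We prove the version that we need.

\begin{lemma}\label{lem:thin}
There is a set $Y$ of $m-1$ primes in $(M,2M)$ that contains no set $A+B$ with $A,B\subset\Z$, $|A|=k$, and $|B|>2k^2$.
\end{lemma}
\begin{proof}
Let $Y'$ contain each prime in $(M,2M)$ independently with probability $1/2$. Suppose that $A+B\subset Y'$. After translating $A$ and $B$ in opposite directions, we have $0\in A\subset(-M,M)$ and $B\subset(M,2M)$.

If $|U|\le k^2$, then at most $k^3$ pairs in $A\times B$ have their sum in $U$, so some $b\in B$ satisfies $|(A+b)\cap U|<k/2$. A greedy choice therefore gives $b_1,\ldots,b_k\in B$ with $|A+\{b_1,\ldots,b_k\}|\ge k^2/2$.

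There are at most $(2M)^{2k}$ choices of $A,b_1,\ldots,b_k$. The probability that one of the resulting sets lies in $Y'$ is at most $(2M)^{2k}2^{-k^2/2}\le2^{-k}<1/2$. Since $|Y'|\ge m$ with probability at least $1/2$, some outcome $Y'$ has a subset $Y$ as claimed.
\end{proof}

The rest of this section uses the following setting.

\begin{assumption}\label{ass:uniform}
Let $\Xi=\{0\}\cup Y$ with $Y$ from Lemma~\ref{lem:thin}, $x\equiv0$, $\gamma\equiv1$, $\alpha>0$, and $C_0m^6\le\Delta\le Nm$. The absolute constant $C_0$ is so large that $n:=\lfloor\Delta/(10M)\rfloor\ge1000M^4$.
\end{assumption}

\subsection{A Family of Optimal Steps}\label{sec:family}
The first $10n$ cells form \emph{block 3}, numbered from left to right. They are followed by $W:=\lfloor(N-10n)/(6n)\rfloor$ \emph{windows} of $6n$ cells each. Since $N\ge16n$, we have $W\ge N/(22n)$. The left and right halves of a window are its \emph{blocks 1 and 2}. Their cells are numbered outward from the middle of the window. On any block, $\mathbf 1_a$ denotes the indicator of the cells with numbers in $[a]$.

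Let $y_1,y_2,y_3\in Y$ be distinct with $y_1<y_2$. Let $a\in\Z^3$ satisfy $n<a_1,a_2\le2n$ and $a^Ty=\Delta$, which implies $0<a_3<10n$. We further require:
\begin{enumerate}[label=(S\arabic*),leftmargin=1.2cm]
\item\label{s1} No element of $Y$ divides $a_1$, $a_2$, or $a_3$.
\item\label{s2} $a^Tz\ne0$ for all $z\in\Z^3\setminus\{0\}$ with $\|z\|_\infty<2M$.
\end{enumerate}
For each such $(a,y)$ and each window, let $v$ be the step that equals $y_j\mathbf 1_{a_j}$ on block $j$ for $j=1,2,3$ and vanishes elsewhere. Let $S$ be the set of these steps and $\hat S=\{\hat v\mid v\in S\}$.

By \ref{s1}, the product $a_jy_j$ has no other factorization with a factor in $Y$. Hence $v$ is determined by its window and any two of the pairs $(a_j,y_j)$. By \ref{s2}, it is also determined by its window and $a$.

\begin{lemma}\label{lem:size}
Let Assumption~\ref{ass:uniform} hold. Then $|S|=\Omega(N\Delta m/\log^2m)$.
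\end{lemma}
\begin{proof}
We fix $y$ and count the integer solutions of $a^Ty=\Delta$ with $(a_1,a_2)\in Q:=(n,2n]^2$. For each $a_1$, the possible $a_2$ form a residue class modulo $y_3$. So there are at least $n^2/y_3-n$ solutions.

All integer solutions form a coset of the lattice $L=\{a\in\Z^3\mid a^Ty=0\}$. The projection to the first two coordinates maps $L$ bijectively to a lattice of index $y_3$ in $\Z^2$. Each coordinate maps $L$ onto $\Z$ because the $y_j$ are pairwise coprime. For $\eta\in Y$, the solutions with $\eta\mid a_j$ therefore project to a coset of a lattice of index $D=y_3\eta\le n$. This lattice contains $D\Z^2$, so the coset has at most $(n+D)^2/D\le4n^2/D$ points in $Q$. In total, \ref{s1} excludes at most $12mn^2/(y_3M)\le0.12\,n^2/y_3$ solutions.

For $z\neq 0$, the solutions with $a^Tz=0$ lie on a line, and there are none if $z$ is parallel to $y$. Thus \ref{s2} excludes at most $64M^3n$ solutions. At least
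\[
0.88\,n^2/y_3-65M^3n\ge n^2/(4M)
\]
solutions remain. There are $\Omega(m^3)$ choices of $y$ and $W$ windows, so $|S|=\Omega(Nnm^3/M)=\Omega(N\Delta m^3/M^2)$.
\end{proof}

\begin{lemma}\label{lem:needed}
Let Assumption~\ref{ass:uniform} hold. If a sound dynamic program solves the setting, then every element of $\hat S$ is a root label.
\end{lemma}
\begin{proof}
Let $v\in S$, let $p_i$ be the sign of $v_{i+1}-v_i$ for $i\in[N-1]$, and let $p_0=p_N=0$. We set $c_i=\alpha(p_i-p_{i-1}-1)$ if $v_i>0$ and $c_i=\alpha(p_i-p_{i-1})$ otherwise. By \eqref{eq:parts}, every feasible $d$ satisfies $C(d)\ge-\alpha\Delta=C(v)$.

In the case of equality, $d$ has consumption $\Delta$, vanishes where $v$ does, and jumps only where $v$ does. It then equals $\eta_j\mathbf 1_{a_j}$ on the three blocks of $v$, where $\eta\in\Xi^3$ and $a^T\eta=\Delta$. Now \ref{s2} gives $\eta=y$. Thus $\hat v$ is the only element of $\F$ of optimal weight.
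\end{proof}

\subsection{Rigidity of the Family}\label{sec:rigid}
We first describe how two members of $S$ can exchange parts.

\begin{lemma}\label{lem:exchange}
Let Assumption~\ref{ass:uniform} hold. Let $v,v'\in S$, and let $(u,\tau),(u',\tau')\in\F$ have the sum $\hat v+\hat v'$.
\begin{enumerate}[label=(\roman*)]
\item\label{e1} Both $u$ and $u'$ have consumption $\Delta$, and $\tau=\alpha\TV(u)$.
\item\label{e2} Each jump of $u$ or $u'$ lies between zero and the corresponding jump of $v+v'$.
\item\label{e3} On each cell, as many of $u,u'$ are positive as of $v,v'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The consumptions are at most $\Delta$ and add up to $2\Delta$. Members of $S$ never have jumps of opposite signs at the same place, where we use $y_1<y_2$ for the middle of a window. Hence
\[
\alpha\TV(v+v')\le\alpha\TV(u)+\alpha\TV(u')\le\tau+\tau'=\alpha\TV(v)+\alpha\TV(v')=\alpha\TV(v+v').
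\]
Equality holds throughout, which gives \ref{e1} and \ref{e2}. A sum of two elements of $\Xi$ is zero, lies in $(M,2M)$, or exceeds $2M$ according to whether none, one, or both are positive. This gives \ref{e3}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let Assumption~\ref{ass:uniform} hold. Then $\hat S$ is $(6k+5,\,2k^2)$-rigid in $\F$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:rigid} holds for $6k+6$ indices, and regard the $\Phi_i$ as subsets of $S$. Let $e^{il}$ consist of the first $N$ coordinates of $q_l-q_i$. For $i\ne l$, $v\in\Phi_i$, and $v'\in\Phi_l$, Lemma~\ref{lem:exchange} applies to
\[
u=v+e^{il}\quad\text{and}\quad u'=v'-e^{il}.
\]
We keep this notation throughout. By \ref{e1}, the entries of $e^{il}$ sum to zero. Moreover $e^{il}\ne0$, because otherwise \ref{e1} would give $q_i=q_l$.

\emph{Step 1: If $v$ and $v'$ use a common block, then $e^{il}$ is not supported in this block alone.}
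Assume the contrary. On the block, let $v=y\mathbf 1_a$ and $v'=y'\mathbf 1_{a'}$, where $a\le a'$ by symmetry. By \ref{e2}, both $u$ and $u'$ are constant on $[a]$ and on $[a']\setminus[a]$. By \ref{e3}, one of them has the form $\eta\mathbf 1_a$ with $\eta\in Y$. If it is $u$, then $\eta a=ya$ and $u=v$. If it is $u'$, then $\eta a=y'a'$, and \ref{s1} gives $u'=v'$. Both cases contradict $e^{il}\ne0$.

\emph{Step 2: All members of all $\Phi_i$ use the same window.}
Suppose that $v$ and $v'$ use different windows. On the window of $v$ we have $u+u'=v$. By \ref{e2} and \ref{e3}, each of the two plateaus of $v$ belongs entirely to $u$ or to $u'$. Neither may jump downward in the middle, so the one that has the left plateau also has the right one. Hence $e^{il}$ equals $0$ or $-v$ on this window.

If it equals $-v$, then every $\tilde v\in\Phi_i$ uses this window because $\tilde v+e^{il}\ge0$. The same argument for $\tilde v$ and $v'$ shows that $\tilde v=v$ on the window, and thus everywhere. This contradicts $|\Phi_i|\ge2$. So $e^{il}$ vanishes on the window of $v$, by symmetry on that of $v'$, and by \ref{e3} on all other cells outside block 3. This contradicts Step 1. As $i\ne l$, $v$, and $v'$ were arbitrary, the claim follows.

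\emph{Step 3: Reduction to two blocks.}
All $e^{il}$ now vanish outside three fixed blocks and on the last cell of each of them. Let $g_i(j,b)$ be the value of $e^{1i}$ on cell $b$ of block $j$ minus its value on cell $b+1$, and set
\[
f_i(j,b):=g_i(j,b)-\min_l g_l(j,b)\ge0.
\]
On block $j$ we then have $e^{il}=\sum_b(f_l(j,b)-f_i(j,b))\mathbf 1_b$. By \ref{e2}, the step $v+e^{il}$ is nonincreasing along each block. Consequently, $f_i(j,b)>0$ implies $a_j=b$ for all $v\in\Phi_i$. In particular, $f_i$ has at most one nonzero entry per block. It vanishes on at least one block, since otherwise $a$ would be constant on $\Phi_i$ and $|\Phi_i|=1$.

We keep $2k+2$ indices for which $f_i$ vanishes on the same block. From here on the blocks play symmetric roles, so we call the other two blocks 1 and 2. By Step 1, at most one of the retained $f_i$ vanishes on block 1 and at most one on block 2. After discarding them, at least $2k$ indices remain. For each of them, $a_1$ and $a_2$ have constant values $b_i$ and $b_i'$ on $\Phi_i$. With $s_i=f_i(1,b_i)>0$ and $t_i=f_i(2,b_i')>0$ we obtain
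\begin{equation}\label{eq:normal}
e^{il}=s_l\mathbf 1_{b_l}-s_i\mathbf 1_{b_i}\ \text{ on block 1},\qquad
e^{il}=t_l\mathbf 1_{b_l'}-t_i\mathbf 1_{b_i'}\ \text{ on block 2},
\end{equation}
and $e^{il}=0$ elsewhere.

\emph{Step 4: Construction of a sumset in $Y$.}
Let $b_i<b_l$. On the cells $[b_l]\setminus[b_i]$ of block 1 we have $v=0$ and $u=s_l>0$, so \ref{e3} gives $u'=0$ there. This proves
\begin{equation}\label{eq:wide}
b_i<b_l\quad\Longrightarrow\quad y_1=s_l\ \text{ for all members of }\Phi_l.
\end{equation}
The analogous statement holds for block 2. If neither $b_l$ nor $b_l'$ were minimal among the retained indices, then $(a_1,y_1)$ and $(a_2,y_2)$ would be constant on $\Phi_l$, giving $|\Phi_l|=1$. Hence, after exchanging the two blocks if necessary, there is a set $I$ of $k$ indices with a common value $b_i'=b'$.

The $t_i$ with $i\in I$ are distinct by Step 1. The $b_i$ with $i\in I$ are distinct as well. Indeed, for $b_i=b_l$, summing the entries in \eqref{eq:normal} gives
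\[
b_i(s_l-s_i)+b'(t_l-t_i)=0.
\]
Both $s_l-s_i$ and $t_l-t_i\neq0$ are differences of elements of $\Xi$, so this contradicts \ref{s2}.

Let $l\in I$ maximize $b_l$. By \eqref{eq:wide}, the numbers $a_1,y_1,a_2$ are constant on $\Phi_l$. Therefore the set $B$ of the values of $y_2$ on $\Phi_l$ has $|\Phi_l|>2k^2$ elements. For $v'\in\Phi_l$ and $i\in I\setminus\{l\}$, the step $u'$ has the value $y_2+t_i-t_l$ on the first cell of block 2, where $y_2$ is the value of $v'$. By \ref{e3}, it lies in $Y$. Thus $\{t_i-t_l\mid i\in I\}+B\subset Y$, which contradicts Lemma~\ref{lem:thin}.
\end{proof}

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C_0$ such that, for every $m\ge4$, some set $\Xi$ of $m$ nonnegative integers of magnitude $O(m\log m)$ has the following property. For $x\equiv0$, $\gamma\equiv1$, every $\alpha>0$, and all $N,\Delta$ with $C_0m^6\le\Delta\le Nm$, every sound dynamic program that solves the setting has size
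\[
\Omega\big(N\Delta m/\log^6m\big).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:needed} and \ref{lem:rigid}, Lemma~\ref{lem:count} applies to $\hat S$ and $X=\F$ with $R^2K=O(\log^4m)$. Lemma~\ref{lem:size} gives the claim.
\end{proof}

\begin{remark}
This set $\Xi$ is contained in $\{0,\ldots,2M\}$, for which size $O(N\Delta\log m)$ suffices by Proposition~\ref{prp:equi}. Deleting control values can thus increase the size of the smallest sound program by a factor $\Omega(m/\log^7m)$.
\end{remark}

\section{Lower Bound without Soundness}\label{sec:value}
A program may compute the optimal value correctly although some of its root labels are not feasible steps. To cover this case, we work with the polyhedron $P:=\conv\F$ and look for a large clique in its graph. Such cliques were used by \citet{Bondarenko} to obtain lower bounds for a different class of algorithms.

\begin{lemma}\label{lem:clique}
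Let $S$ be a set of pairwise adjacent vertices of $P$. Then every dynamic program that solves the setting has size at least $|S|$.
\end{lemma}
\begin{proof}
The polyhedron $P$ is the epigraph of a convex function. It is therefore described by its valid inequalities of the form $c^Td+\tau\ge\text{const}$, so all root labels lie in $P$. Each vertex is the unique minimizer of some function $c^Td+\tau$ and hence a root label.

By Lemma~\ref{lem:count}, it remains to show that $S$ is $(1,1)$-rigid in $P$. Let $e\ne0$ and $v,v'\in S$ with $v+e,v'-e\in P$. These two points have the same midpoint as the face $[v,v']$, so they lie in it. Thus $v\ne v'$, and $v$ lies on the line through $v'$ with direction $e$. For given $v'$ and $e$, at most one vertex $v$ has this property.
\end{proof}

\begin{theorem}\label{thm:value}
There is an absolute constant $C_0$ such that the following holds for all $m\ge6$, $N\ge C_0m^{19}$, and $\alpha>0$. There are $\Xi$ with $|\Xi|=m$, $x\in\Xi^N$, $\gamma\in\N^N$, and $\Delta=\Theta(N^2m^2)$ such that every dynamic program that solves the setting has size $\Omega(N\Delta m)$.
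\end{theorem}
\begin{proof}
\emph{The setting.} We choose a set $Y$ of $m-1$ primes in $(M,1.05M)$ in which every sum $y+y'$ determines $\{y,y'\}$. In a greedy choice, each new element has to avoid at most $m^3+m^2$ numbers, so an integer $M=O(m^3\log m)$ suffices. Let
\[
\Xi=\{0\}\cup Y,\qquad y_0=\min Y,\qquad n=\lfloor N/4\rfloor,\qquad G=20\lceil50n^2m^2/M\rceil .
\]
For large $C_0$ we have $G\ge20M$ and $GM=\Theta(n^2m^2)$.

We form $n$ consecutive \emph{groups} of four cells: a wall, a flag, a value cell, and a second wall. Leftover cells are walls. The iterate $x$ equals $y_0$ on the first wall of each group and vanishes elsewhere. Walls have length $100GM$. The other lengths and the radius are independent, uniformly distributed integers:
\[
\gamma_i\in(12G,12.05G]\text{ for flags},\quad \gamma_i\in(G,1.05G]\text{ for value cells},\quad \Delta\in T:=60Gy_0+(5GM,6GM].
\]
Since $\Delta<100GM$, feasible steps vanish on the walls.

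An \emph{$r$-step} is a step with $r$ \emph{active} groups, in which the flag has the value $y_0$ and the value cell has a value in $Y$. It vanishes elsewhere. It is \emph{simple} if the $r$ values of its active value cells are distinct. Every 5-step has its consumption in $T$.

\emph{Faces of $P$.} We obtain a linear lower bound on $\TV(x+d)$ by summing the jumps of $x+d$ with the periodic signs $-,+,-,+$. For feasible $d$, it is tight if and only if each flag is at most $y_0$ and at most its value cell. Let $U$ be a set of at most ten groups. Let $P_U$ be the face of $P$ on which $\tau/\alpha$ equals this lower bound, $\gamma^Td=\Delta$, and $d$ vanishes outside $U$.

Consider a feasible step on $P_U$. Six nonzero flags would consume more than $\Delta$. With at most four, the consumption would be at most $48.2Gy_0+11.1GM<\Delta$. So exactly five flags are nonzero, and so are their value cells. A sixth nonzero value cell would again exceed $\Delta$. Hence $P_U$ is the convex hull of the points $\hat u$, where $u$ ranges over the 5-steps in $U$ with consumption $\Delta$. On this face, $\tau$ is an affine function of $d$.

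\emph{Good steps.} We call a simple 5-step $v$ \emph{good} if it has the following properties.
\begin{enumerate}[label=(\alph*)]
\item\label{g1} No other 5-step with the same active groups has the same consumption.
\item\label{g2} If $w$ is the restriction of $v$ to $r\in\{1,2\}$ of its active groups, then no other simple $r$-step has the consumption of $w$.
\item\label{g3} For each set $U$ of ten groups that includes the active groups of $v$, the 5-steps in $U$ with the consumption of $v$ have an affine hull of dimension at most two.
\end{enumerate}
Any $r$ independent linear equations in the random lengths hold with probability at most $\rho^r$, where $\rho:=20/G\le M/(n^2m^2)$. Thus \ref{g1} fails with probability at most $m^5\rho$. A failure of \ref{g3} requires three 5-steps $u$ in some $U$ with linearly independent differences $u-v$ and $\gamma^T(u-v)=0$. This has probability $O(n^5m^{15}\rho^3)=O(m^9M^3/n)$. In \ref{g2}, the 1-steps and the 2-steps that share a group with $w$ contribute $O(nm^2\rho)$. For large $C_0$, these terms add up to less than $1/4$.

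A simple 2-step that shares no group with $w$ has two distinct prime values $y,y'$ on value cells $i,j$. After conditioning on all other lengths, equal consumption means $\gamma_iy+\gamma_jy'=\text{const}$. This fixes $\gamma_i$ modulo $y'$, and $\gamma_i$ then determines $\gamma_j$. The probability is at most $(G/(20M)+1)\rho^2\le40/(GM)$. There are ten choices of $w$ and at most $n^2m^2/2$ such 2-steps, which contribute at most $1/5$ in total.

So each of the $\Omega(n^5m^5)$ simple 5-steps is good with probability at least $1/2$. Given $\gamma$, its consumption equals $\Delta$ with probability $1/(GM)$. We fix $\gamma$ and $\Delta$ such that the set $S$ of good steps with consumption $\Delta$ has size $\Omega(n^3m^3)=\Omega(N\Delta m)$.

\emph{Adjacency.} By \ref{g1}, the points $\hat v$ with $v\in S$ are vertices of $P$. Let $v\ne v'$ in $S$ have the sets $I\ne I'$ of active groups, and suppose that $\hat v$ and $\hat v'$ are not adjacent. By \ref{g3}, $P_{I\cup I'}$ is then a polygon with the diagonal $[\hat v,\hat v']$. So it has two further vertices $\hat u,\hat u'$ with
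\[
\kappa u+(1-\kappa)u'=\lambda v+(1-\lambda)v'\quad\text{for some }\kappa,\lambda\in(0,1).
\]
The flag coordinates show that $u$ and $u'$ are both active on $I\cap I'$ and that exactly one of them is active on each other group of $I\cup I'$. By \ref{g1}, the active set of $u$ is neither $I$ nor $I'$, so it meets both $I\setminus I'$ and $I'\setminus I$. The flags there give $\kappa=\lambda=1-\lambda$, and hence $u+u'=v+v'$.

By the choice of $Y$, the step $u$ agrees with $v$ or $v'$ on each group. This splits the groups on which $v$ and $v'$ differ into two nonempty classes. Since $u$ is a 5-step with consumption $\Delta$, the restrictions of $v$ and $v'$ to either class have the same consumption and the same positive number of active groups. For one class this number is at most two, which contradicts \ref{g2}. The claim now follows from Lemma~\ref{lem:clique}.
\end{proof}

\section{The $A^*$ Algorithm with the Lagrangian Heuristic}\label{sec:astar}
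The preceding bounds concern the whole graph, whereas $A^*$ may visit only a part of it. A parity example in the spirit of \citet{Jeroslow} shows that this part can be a constant fraction.

In the graph of \citet{SM}, the node $(j,\delta,\eta)$ represents the choice $d_j=\delta$ with remaining capacity $\eta$. Its heuristic value is
\[
h=\max_{\lambda\in\Lambda}\ \min\big(W+\lambda(R-\eta)\big),
\]
where $\Lambda\subset[0,\infty)$ is finite and nonempty. The minimum runs over all continuations $d_{j+1},\ldots,d_N$ without regard to the capacity, and $W$ and $R$ denote their weight and consumption. As $h$ is consistent, $A^*$ expands every node for which $h$ plus the distance from the source is below the optimal value, see \citet{Pearl}.

\begin{proposition}
Let $\Xi=\{0,\ldots,m-1\}$, $x\equiv0$, $\gamma\equiv1$, and $\alpha=1$. Let $4\mid N$, and let $\Delta$ be odd with $4m\le\Delta\le N/8$. Then there is a gradient $c$ for which $A^*$ expands $\Omega(N\Delta m)$ nodes for every choice of $\Lambda$.
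\end{proposition}
\begin{proof}
For $i\in[N-1]$, let $p_i=1,0,-1,0$ if $i\equiv0,1,2,3\pmod4$, respectively. Let $p_0=p_N=0$ and $c_i=p_i-p_{i-1}-1$. By \eqref{eq:parts}, $C(d)\ge-\sum_id_i$, and equality forces $d_i=d_{i+1}$ for odd $i$. Since $\Delta$ is odd, the optimal value exceeds $-\Delta$. Equality does hold for all $d\in\Xi^N$ that are constant on each \emph{pair} $\{4t+1,4t+2\}$ and vanish elsewhere.

We consider the nodes $(j,\delta,\Delta-\omega)$ with
\[
j\equiv1\ (\mathrm{mod}\ 4),\quad N/4<j\le N/2,\quad \delta\in\Xi,\quad \delta\le\omega\le\Delta-\delta,\quad \omega\equiv\delta\ (\mathrm{mod}\ 2).
\]
There are $\Omega(N\Delta m)$ of them. Each is reached by setting $(\omega-\delta)/2$ earlier pairs to one. We continue with $d_{j+1}=\delta$ and set the later pairs either all to zero or all to one. The first continuation has $R\le\eta$ and the second has $R\ge\eta$, where $\eta=\Delta-\omega$. For both, the weight of the initial path plus $W+\lambda(R-\eta)$ equals $-\Delta+(\lambda-1)(R-\eta)$. For every $\lambda$, one of these two values is at most $-\Delta$, so the node is expanded.
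\end{proof}

\section{Conclusion}\label{sec:conclusion}
Among dynamic programs that are fixed before the gradient is known, the general size bound $O(N\Delta m)$ for \eqref{eq:ip} is optimal. For sound programs it is optimal up to a factor $\log^6m$ already on uniform grids with $C_0m^6\le\Delta\le Nm$. Whether the factor $m$ is needed depends on the spacing of the control values.

We do not know whether Theorem~\ref{thm:uniform} holds without soundness or without the logarithmic loss. Its control values come from a probabilistic argument, and an explicit choice would be of interest.

\end{document}
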